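# A short derivation of the dimension and three facet families of the minimum branch vertices polytope of a 2-connected graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G=(V,E)$ be a simple 2-connected graph with at least three vertices, and let $P$ be the integer hull of the undirected formulation of the Minimum Branch Vertices Problem on $G$. Silvestri, Laporte and Cerulli showed that $\dim P=|V|+|E|-1$ and stated facet results for the bounds $y_v\le1$, $y_v\ge0$ and $x_e\le1$. We give a short proof based on deleting a vertex and reattaching it as a leaf. It recovers their dimension formula and both results on vertex variables, with an exact condition for $y_v\ge0$. Their result on $x_e\le1$ is false as stated. We prove that this bound defines a facet exactly when deleting both ends of $e$ leaves a connected graph.

*Keywords:* Spanning tree; Branch vertices; Facets

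## 1. Introduction

A *branch vertex* of a tree is a vertex of degree at least three. For a connected graph $G=(V,E)$ with $n$ vertices and $m$ edges, the Minimum Branch Vertices Problem (MBVP) is to find a spanning tree with as few branch vertices as possible. It models the design of optical networks in which every branching needs a costly switch.

Gargano et al. [6] posed the problem and showed that it is NP-hard. Carrabs et al. [2] compared integer programming formulations, Marín [8] developed exact and heuristic methods, and Melo et al. [9] gave a decomposition approach. Silvestri, Laporte and Cerulli [12] studied the integer hull $P$ of a formulation with edge variables $x_e$ and vertex variables $y_v$. Their main theoretical result (Propositions 2–5 and Corollary 1 of [12]) consists of four statements about a 2-connected graph:

- **(A)** The affine hull of $P$ is given by $\sum_{e\in E}x_e=n-1$, so $\dim P=n+m-1$.
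- **(B)** Every bound $y_v\le1$ defines a facet.
- **(C)** The bound $y_v\ge0$ defines a facet if $G\setminus\{v,w\}$ has at most two components for every $w\ne v$. In their terminology, $G\setminus v$ is *2-disconnected*.
- **(D)** Every bound $x_e\le1$ defines a facet.

Carrabs et al. [1] later published a polyhedral analysis of a generalized MBVP. We have not been able to consult its proofs, and we know of no treatment of (A)–(D) other than [12].

The facets of the ordinary spanning tree polytope follow from work of Fujishige [5] and of Feichtner and Sturmfels [4]; see [7, Corollary 3.3] and [3, Corollary 2.4]. For that polytope, $x_e\le1$ defines a facet only when contracting $e$ creates no cut vertex. We show that (D) needs this same known condition, although our proofs do not use these results.

The proofs in [12] treat vertex and edge variables separately. For the edge variables they use the fact that any two edges can be exchanged between two spanning trees. This is a form of the theorem that any two edges of a 2-connected graph lie on a common cycle. In (C) and (D) the two trees must also lie in the face under study. Such trees are not constructed in [12], and in (D) they need not exist.

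Our purpose is to give a proof that avoids this exchange theorem. We take a spanning tree of $G\setminus w$ and attach $w$ by each of its edges in turn. This one family of trees handles the variable of $w$ and those of all its edges, and connectivity does the rest. We obtain (A), (B), a stronger form of (C), and (D) for every edge for which it is true.

Section 2 recalls the formulation, Section 3 contains the proofs and a counterexample to (D), and Section 4 concludes.

## 2. Undirected formulation and properties

Throughout, $G$ is simple and 2-connected: $n\ge3$, and $G$ and all the graphs $G\setminus v$ are connected. (If a single edge is also regarded as 2-connected, then $P=\{1\}\times[0,1]^2$ for that graph, so (A)–(C) hold and (D) fails.)

Let $\delta(v)$ be the set of edges at $v$, let $d(v)=|\delta(v)|$, and let $E(S)$ be the set of edges with both ends in $S\subseteq V$. For a vector $p\in\mathbb R^E$ and a set $D\subseteq E$, write $p(D)=\sum_{f\in D}p_f$. We identify a forest $T$ with its edge set. We write $x^T$ for its characteristic vector, $d_T(v)$ for the degree of $v$ in it, and $T+f$ for $T\cup\{f\}$.

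The formulation studied in [9,12] minimizes $\sum_{v\in V}y_v$ subject to

$$x(E(S))\le |S|-1\qquad S\subset V,\ |S|\ge3, \tag{1}$$

$$x(E)=n-1, \tag{2}$$

$$x(\delta(v))-2\le(d(v)-2)\,y_v\qquad v\in V, \tag{3}$$

$$x\in\{0,1\}^E,\quad y\in\{0,1\}^V. \tag{4}$$

For binary $x$, constraints (1) and (2) say that $x=x^T$ for a spanning tree $T$. Constraint (3) always holds when $y_v=1$, and it reads $d_T(v)\le2$ when $y_v=0$. The feasible solutions are therefore the binary pairs $(x^T,y)$ in which $y_v=1$ at every branch vertex of $T$, the other entries of $y$ being arbitrary. The polytope $P$ is their convex hull.

Since adjacent vertices share an edge, we have the following property.

**Remark 1.** Let $W\subseteq V$ induce a connected subgraph. If $p\in\mathbb R^E$ is constant on $\delta(w)$ for each $w\in W$, then $p$ is constant on $\bigcup_{w\in W}\delta(w)$.

## 3. Polyhedral analysis of the undirected formulation

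Let $F$ be either $P$ itself or the face of $P$ given by one equation $y_v=1$, $y_v=0$ or $x_e=1$. The variable in that equation is *fixed*, and all other variables are *free*. Let $\bar y$ be the all-ones vector, except that $\bar y_v=0$ for the face $y_v=0$.

**Definition 1.** A spanning tree $T$ is *admissible* if $(x^T,\bar y)\in F$.

For $P$ and for the face $y_v=1$, every spanning tree is admissible. For $y_v=0$ the condition is $d_T(v)\le2$, and for $x_e=1$ it is $e\in T$.

We use the standard indirect method [10]: the codimension of a nonempty set is the dimension of the space of linear forms that are constant on it. Let $px+qy$ be an arbitrary form that is constant on $F$. In each case we show that $F\neq\emptyset$ and that

$$\text{all free }x_f\text{ have the same coefficient }p_f,\quad\text{and}\quad q_w=0\text{ for all free }y_w. \tag{5}$$

The forms constant on $F$ are then exactly the combinations of $x(E)$ and the fixed variable, if there is one. Hence $\dim F=n+m-1$ if no variable is fixed, and $\dim F=n+m-2$ otherwise.

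Two rules follow from Definition 1.

- **(R1)** All admissible trees have the same weight $p(T)$, because the points $(x^T,\bar y)$ have the same $y$-part.
- **(R2)** If $y_w$ is free and $d_T(w)\le2$ for some admissible tree $T$, then $q_w=0$. Indeed, lowering $y_w$ from 1 to 0 in $(x^T,\bar y)$ gives another point of $F$.

Rule (R2), and the device of making $w$ a leaf in order to apply it, come from [12]. The interchangeability of the edges of a minimal cut, here $\delta(w)$, is a familiar fact about matroids [11]. The next lemma combines the two.

**Lemma 1.** *Let $w\in V$, and let $R$ be a spanning tree of $G\setminus w$ such that $R+f$ is admissible for every $f\in\delta(w)$. Then $F\ne\emptyset$, $p$ is constant on $\delta(w)$, and $q_w=0$ if $y_w$ is free.*

**Proof.** Each tree $R+f$ gives a point of $F$. By (R1), $p(R)+p_f$ does not depend on $f\in\delta(w)$. Since $w$ is a leaf of $R+f$, (R2) gives the last claim. □

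We begin with (A) and (B).

**Proposition 1.** *Let $G$ be 2-connected. Then $\operatorname{aff}(P)=\{(x,y):x(E)=n-1\}$, so $\dim P=n+m-1$. For every $v\in V$, the bound $y_v\le1$ defines a facet of $P$.*

**Proof.** Let $F$ be $P$ or the face $y_v=1$. Every spanning tree is admissible and every $G\setminus w$ is connected, so Lemma 1 applies at every vertex. Remark 1 with $W=V$ gives (5). □

The next result contains (C), since it allows three components in place of two.

**Proposition 2.** *Let $G$ be 2-connected and let $v\in V$. If $G\setminus\{v,w\}$ has at most three components for every $w\ne v$, then $y_v\ge0$ defines a facet of $P$.*

**Proof.** Let $F$ be the face $y_v=0$. Trees in which $v$ is a leaf are admissible, so by Lemma 1, $p$ has a single value $\alpha$ on $\delta(v)$. By Remark 1, it remains to show for each $w\ne v$ that $q_w=0$ and that $p$ is constant on $\delta(w)$.

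Let $C_1,\dots,C_k$ be the components of $G\setminus\{v,w\}$, and let $R$ consist of one spanning tree of each. Since $G\setminus w$ and $G\setminus v$ are connected, we can choose for each $i$ an edge $a_i$ from $C_i$ to $v$ and an edge $b_i$ from $C_i$ to $w$.

If $k=1$, then $R+a_1$ is a spanning tree of $G\setminus w$ in which $v$ has degree one. Adding an edge keeps this degree at most two, so Lemma 1 applies at $w$.

If $k\in\{2,3\}$, we reattach $C_k$ instead of $w$. The forest

$$R'=R+a_1+b_1+\dots+b_{k-1}$$

has two components, one of which spans $C_k$. The spanning trees $R'+a_k$ and $R'+b_k$ give $v$ degree two and one, respectively, so both are admissible. In the first, $w$ has degree $k-1\le2$, and (R2) gives $q_w=0$. By (R1), $p_{b_k}=p_{a_k}=\alpha$. The numbering of the components and the choice of edges were arbitrary, so any edge of $\delta(w)\setminus\delta(v)$ can serve as $b_k$. Thus $p$ equals $\alpha$ on all of $\delta(w)$. □

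We now prove the corrected form of (D).

**Proposition 3.** *Let $G$ be simple and 2-connected, and let $e=uv\in E$. If $G\setminus\{u,v\}$ is connected, then $x_e\le1$ defines a facet of $P$.*

**Proof.** Let $F$ be the face $x_e=1$ and let $W=V\setminus\{u,v\}$. For each $w\in W$, the connected graph $G\setminus w$ has a spanning tree containing $e$, so Lemma 1 applies at $w$. Hence $q$ vanishes on $W$, and by Remark 1, $p$ is constant on $\bigcup_{w\in W}\delta(w)=E\setminus\{e\}$.

Now take a spanning tree of $G\setminus\{u,v\}$, and add $e$ and one edge from $W$ to $\{u,v\}$. The resulting tree is admissible, and $u$ and $v$ have degree at most two in it. By (R2), $q_u=q_v=0$, which completes (5). □

This finishes the proof of the dimension and facet results. It remains to show that the hypotheses of Propositions 2 and 3 are necessary.

**Proposition 4.** *Let $G$ be 2-connected, let $u,v$ be distinct vertices, and let $G\setminus\{u,v\}$ have $k$ components.*

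*(i) If $k\ge4$, then $y_v\ge0$ does not define a facet of $P$.*

*(ii) If $k\ge2$ and $e=uv\in E$, then $x_e\le1$ does not define a facet of $P$.*

**Proof.** It suffices to find a form that is constant on the face and violates (5). Together with $x(E)$ and the fixed variable, it gives three independent constant forms, so the face has dimension at most $n+m-3$.

(i) A spanning tree has at most $n-2-k$ edges in $G\setminus\{u,v\}$. At least $k+1\ge5$ of its edges therefore meet $\{u,v\}$, so $u$ or $v$ is a branch vertex. Hence $y_u=1$ on the face $y_v=0$.

(ii) Let $C_1,\dots,C_k$ be the vertex sets of the components, and let $E_i$ be the set of edges with an end in $C_i$. The sets $E_i$ are nonempty and partition $E\setminus\{e\}$. Root a spanning tree $T$ at $v$. The edges joining the vertices of $C_i$ to their parents are distinct, so $|T\cap E_i|\ge|C_i|$. If $e\in T$, then both sides sum over $i$ to $n-2$, and equality holds for each $i$. Thus $x(E_1)$ is constant on the face $x_e=1$. This form has coefficient 1 on $E_1$ and 0 on $E_2$. □

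**Remark 2.** For a counterexample to (D), which is Proposition 5 of [12], take two triangles $uvs$ and $uvt$ sharing the edge $e=uv$. This graph is 2-connected and $\dim P=8$. On the face $x_e=1$ we also have

$$x_{us}+x_{vs}=1,\qquad x_{ut}+x_{vt}=1,$$

so its dimension is at most 6. The exchange step of [12] fails here because no two spanning trees containing $e$ differ only by exchanging $us$ for $ut$.

## 4. Conclusions

For a simple 2-connected graph with at least three vertices, we have derived the dimension of $P$ and three families of facets by reattaching a vertex or, in one case, a component. The only outside facts used are elementary linear algebra and basic properties of spanning trees. The resulting conditions are exact:

- $y_v\le1$ always defines a facet;
- $y_v\ge0$ defines a facet if and only if $G\setminus\{v,w\}$ has at most three components for every $w\ne v$;
- $x_{uv}\le1$ defines a facet if and only if $G\setminus\{u,v\}$ is connected.

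In particular, all of these bounds define facets when $G$ is 3-connected.
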